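# Enforcing AI Forgetting Without Verifying It: The Inspection Cost of Pure Unlearning Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure unlearning certificate says that every output is, up to a factor $e^{\pm\epsilon}$, as likely after unlearning as after retraining. No black-box test can verify such a certificate. We show that a black-box audit with a bounded fine can nevertheless enforce it: every best response of the AI operator satisfies the certificate exactly. The auditor needs neither the retrained distribution nor the operator's utility, only samples and a bound $\kappa\le 1/4$ on the ratio of the operator's stake to the fine. For $N$ possible outputs, the optimal expected number of inspections is $\Theta(\kappa N/\epsilon)$, however rare some outputs are. No audit with a fixed cap on its length suffices. For generative models that emit $T$ tokens from an alphabet of size $N$, we certify all $N^T$ responses at once with $O(\kappa NT\log(2T/\epsilon)/\epsilon)$ next-token samples, and we prove a lower bound of $\Omega(\kappa NT/\epsilon)$. The logarithm cannot be removed in general: for binary tokens, small $\epsilon$ and long responses, the optimal cost is $\Theta(\kappa T\log T/\epsilon)$.

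## I. Introduction

### A. Background and Motivations

Machine unlearning (MU) aims to remove the influence of deleted records from a trained model. Certified unlearning [2], [3] makes this precise by requiring the result to be $(\epsilon,\delta)$-indistinguishable from retraining. The guarantee is meaningful only if $\delta$ is zero or negligible, because a rare output may reveal an entire record.

An operator who profits from the deleted data has little reason to meet this standard. Lin, Ding, Duan and Huang [1] therefore model compliance as a game. The operator picks a level $\epsilon$, the auditor picks an expected number $m$ of inspections, and a fine is levied with probability $1-\xi^m e^{-m\epsilon}$, for a constant $\xi$ near one.

That formula assumes that a larger $\epsilon$ is easier to see. A real operator chooses a whole output distribution, and can make $\epsilon$ infinite by changing an event that the auditor will almost never observe. For this reason pure certificates cannot be verified from samples [4].

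A regulator, however, only needs violations to be unprofitable. A violation on a rare event is seldom seen, but it also earns little. This leads to two questions.

**Question 1.** *Can a bounded fine induce an operator to satisfy a certificate that no audit can verify?*

**Question 2.** *If so, how many inspections does it take?*

### B. Challenges

*(1) Violations occur at every probability scale.* Near the reference distribution, a fixed-length audit can penalize the distortion of an output of mass $\pi$ only at order $\pi^2$, while the gain has order $\pi$. The audit must adapt to unknown and arbitrarily small masses at bounded expected cost.

*(2) Guarantees for single tokens compose poorly.* Requiring accuracy $\epsilon/T$ at each of $T$ positions suggests a cost quadratic in $T$. To do better, the penalty must depend on the likelihood ratios of whole responses, which the auditor cannot observe.

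*(3) Lower bounds must cover sequential audits.* An audit may usually stop at once and occasionally run for very long, and it may reuse one sample against many deviations. We must show that the costs of deterring different deviations add up.

### C. Contributions

- *Enforcement without verification.* We give an audit under which every best response is $(\epsilon,0)$-certified. For $N$ outputs it uses at most $54\kappa N/\epsilon$ expected inspections (Theorem 1).
- *Matching lower bound.* Every enforcing audit needs $\Omega(\kappa NT/\epsilon)$ expected inspections for length-$T$ responses, even if it knows the reference distribution (Theorem 2). Audits of bounded length cannot enforce at all (Corollary 1).
- *Near-linear cost for generative models.* We realize the detection law of [1] exactly, with the Bhattacharyya distance in place of $\epsilon$. This enforces the certificate on all responses at a cost within one logarithmic factor of the lower bound (Theorem 3).
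- *Necessity of the logarithm.* For each fixed alphabet and small $\epsilon$, the optimal cost grows as $T\log T$ (Theorem 4).

Section II discusses earlier work and Section III sets up the game. Sections IV–VI present the results, and the appendices contain their proofs.

## II. Related Work

### A. Verification from Samples

Gilbert and McMillan [4, Theorem 10] prove that pure differential privacy has no tester with finite query complexity. Statistical audits of unlearning, such as [5], can refute a claimed certificate but cannot confirm one.

The weaker task of distinguishing equality from total variation distance $\epsilon$ is feasible. It takes $\Theta(\max\{N^{2/3}\epsilon^{-4/3},N^{1/2}\epsilon^{-2}\})$ samples [6]. For binary strings of length $T$, $\tilde O(T/\epsilon^2)$ prefix queries suffice [7]; see [8] for distance estimation in autoregressive models. These guarantees need no assumption about incentives, but they do not control rare outputs. Against a rational operator we control every output, at a cost that scales as $1/\epsilon$ up to a logarithm.

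### B. Economic Auditing Frameworks

From [1] we keep the fixed fine, the expected number of inspections as the measure of effort, and the timing of disclosed auditing. We replace their scalar decision by an arbitrary distribution, and we derive the detection probability from an actual procedure.

Two other works are especially close. Harris et al. [9] study a sequential monitor facing a reward-maximizing generative model, and obtain an exponentially tilted equilibrium policy in a high-confidence limit. Their monitor knows the reference policy and the reward. Frongillo, Kimpara and Waggoner [10] construct sample-based losses whose expectation is minimized at an unknown target distribution. Their agent has no competing utility.

Trading inspection frequency against the fine goes back to Becker [11]. Sequential monitoring and agents who choose arbitrary distributions appear in contract theory [12], [13], and rational proofs [14] replace soundness by incentives. We know of no earlier result that enforces a likelihood-ratio bound from samples alone against an unknown utility, or that determines the cost of doing so.

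### C. Techniques

A bounded gain traded against a relative-entropy penalty yields bounded likelihood ratios, as in the exponential mechanism [15]. Our task is to implement a suitable penalty with one bounded fine and few samples.

For this we use Bernoulli factories [16], [17]. Random-walk factories with cost $1/\epsilon$ appear in [18], and races between sample sources are used for exact incentive guarantees in [19]. The square-root factory in Appendix D is known; see [20]. Appendix E uses the classical second-moment method for sparse mixtures.

## III. System Model

### A. Certified Responses

A *response* is a string of $T\ge1$ symbols from an alphabet of size $N\ge2$. A *generator* specifies a next-symbol distribution for each prefix, and thereby a law on responses. We use the same letter for both. The reference generator $P$ describes retraining, and $Q$ describes what the operator deploys.

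With $T=1$, a response can be any finite-valued statistic of a fresh run of the training or unlearning pipeline. With general $T$, it can be the completion of a fixed prompt by a generative model.

**Definition 1** (cf. [2], [3]). *$Q$ is $(\epsilon,\delta)$-certified if, for every set $A$ of responses,*
$$Q(A)\le e^\epsilon P(A)+\delta\quad\text{and}\quad P(A)\le e^\epsilon Q(A)+\delta .$$
*We call $Q$ certified if this holds with $\delta=0$.*

Throughout, $0<\epsilon\le1$. A certified $Q$ has $|Q(y)-P(y)|\le (Q(y)+P(y))\tanh(\epsilon/2)$ for each response $y$. Its total variation distance from $P$ therefore satisfies
$$\mathrm{TV}(Q,P)\le\epsilon/2. \tag{1}$$

### B. AI Operator's Decision

The operator may deploy any generator. Its utility $u$ depends on the law of the response and satisfies
$$|u(Q)-u(Q')|\le B\cdot \mathrm{TV}(Q,Q'). \tag{2}$$
The main example is $u(Q)=\mathbb E_{y\sim Q}\,v(y)$ with $0\le v\le B$, such as accuracy or revenue. We call $B>0$ the *stake*. We do not assume concavity.

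### C. Auditor's Inspection Model

An *inspection* names a prefix and one of the two generators, and returns an independent draw of the next symbol. In particular, the operator cannot treat audit traffic differently from other traffic. Without such an assumption, black-box auditing is impossible [21].

An *audit* is a randomized, adaptive procedure that outputs *pass* or *fail* and halts almost surely for every pair of generators. Failure incurs a fine $p$. For a given $P$, let $F(Q)$ be the probability of failure.

We put $\kappa=B/p$ and assume $\kappa\le1/4$. A bound of this kind is needed. If $p<B$, $P(y)=0$ and $u(Q)=BQ(y)$, then always emitting $y$ beats every certified choice.

The probability of failing within $n$ inspections is a polynomial in the next-symbol probabilities, and so is that of passing. Hence $F$ and $1-F$ are both lower semicontinuous, and $F$ is continuous. This is why verification fails: moving a tiny mass onto an output with $P(y)=0$ destroys every pure certificate and barely changes $F$.

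### D. Game Formulation

- **Stage I:** The auditor, knowing only $N,T,\epsilon$ and $\kappa$, commits to an audit.
- **Stage II:** The operator, knowing $P$, $u$ and the audit, chooses $Q$ to maximize $u(Q)-pF(Q)$.

Best responses exist by continuity and compactness.

**Definition 2.** *An audit enforces $\epsilon$ if, for every $P$ and every $u$ satisfying (2), every best response is certified. Its intensity is the supremum of its expected number of inspections over all such $P$, $u$ and best responses. Let $m^*(N,T)$ be the infimum of the intensities of enforcing audits.*

## IV. Equilibrium Analysis

### A. Best Response Analysis

To enforce the certificate, it is enough that repairing a violation saves more in fines than it can cost in utility.

**Lemma 1.** *Suppose that for every $Q$ there is a certified $Q'$ with*
$$p\,\big(F(Q)-F(Q')\big)\ge\tfrac43B\cdot\mathrm{TV}(Q,Q'). \tag{3}$$
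*Then every best response is certified. More generally, any $Q$ whose payoff is within $\Delta$ of optimal is $(\epsilon,\,3e^\epsilon\Delta/B)$-certified.*

The second statement covers imperfect optimization. It also covers extra benefits in $[0,\Delta]$ that violate (2), such as saved computation.

The next lemma supplies the repair for penalties of the form
$$D_g(Q)=\sum_{y:P(y)>0}P(y)\,g\!\left(\frac{Q(y)}{P(y)}\right).$$

**Lemma 2.** *Let $g:[0,\infty)\to\mathbb R$ be continuous, convex, nonincreasing and differentiable on $(0,\infty)$. Put*
$$\sigma=\min\{g'(e^\epsilon)-g'(1),\ g'(1)-g'(e^{-\epsilon})\}.$$
*For every $Q$ there is a certified $Q'$ with $D_g(Q)-D_g(Q')\ge\sigma\,\mathrm{TV}(Q,Q')$.*

Both lemmas are proved in Appendix A.

### B. The Race Audit

Let $T=1$ and $K=\lceil3\coth(\epsilon/2)\rceil$. With probability $1-4\kappa$, the *race audit* passes the operator without inspection. Otherwise it proceeds as follows.

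1. Draw a target $x$ from $P$, and set a counter to $1$.
2. Repeatedly draw from $P$ or $Q$, chosen by a fair coin. When $P$ produces $x$, add one to the counter. When $Q$ produces $x$, subtract one.
3. Pass when the counter reaches $0$, and fail when it reaches $K$.

**Theorem 1.** *The race audit satisfies (3) and so enforces $\epsilon$. For every $P$ and $Q$, it uses at most $54\kappa N/\epsilon$ inspections in expectation. Every certified $Q$ fails with probability at most $4\kappa\epsilon$.*

The proof is in Appendix B. An output of mass $\pi$ is selected with probability $\pi$ and then takes $O(K/\pi)$ draws to investigate. Each output thus contributes $O(K)$ to the expected cost, however rare it is. The expected fine for distorting it is proportional to $\pi$, just as the gain is.

For example, take $N=10$, $\epsilon=0.1$ and $p=100B$. Then $K=61$, the audit averages fewer than $49$ inspections, and exact retraining is fined with probability $0.04/61<0.07\%$.

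**Observation 1.** *A certificate that cannot be verified at any cost can be enforced at finite expected cost.*

## V. Regulatory Implications

We next show that the race audit is optimal up to a constant factor.

**Theorem 2.** *Let $\epsilon\le1/4$. For all $N$ and $T$,*
$$m^*(N,T)\ge\frac{\kappa(N-1)T}{27\epsilon}.$$
*The bound holds for a single $P$, even if the auditor knows $P$ and faces only utilities $u(Q)=BQ(A)$. In particular, $m^*(N,1)=\Theta(\kappa N/\epsilon)$.*

The proof, in Appendix C, gives the symbols widely separated probabilities. Each symbol is then protected mainly by audit runs whose length lies in a particular range. These ranges are disjoint, so the costs add.

**Corollary 1.** *Let $\epsilon\le1/4$. No audit whose number of inspections is bounded by a fixed constant enforces $\epsilon$, however large the fine.*

**Observation 2.** *A regulator can budget the average length of an audit, but cannot cap its maximum length.*

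The product $m\epsilon$ that governs detection in [1] thus also governs enforcement against arbitrary distributions. Halving the enforced level costs about twice as many inspections, or twice the fine.

## VI. Impact of Response Length

If the auditor can only sample whole responses, Theorem 2 applies with alphabet size $N^T$ and the cost is exponential in $T$. Prefix queries remove this obstacle.

### A. The Path Audit

We first need an exact simulation with logarithmic cost.

**Lemma 3.** *Let $n\ge8$ be an integer. Given flips of a $\pm1$ coin with unknown mean $\mu$, there is an almost surely halting procedure that accepts with probability exactly*
$$\sqrt{(1-2/n)(1-\mu^2)}.$$
*If $|\mu|\le\tanh1$, it uses $O(\log n)$ flips in expectation.*

Set $k=\lceil6/\epsilon\rceil$ and $n=4Tk^2$. A *trial* starts at the empty prefix and repeats the following steps at its current prefix $h$.

1. Draw a symbol $x$ from $P(\cdot\mid h)$ or $Q(\cdot\mid h)$, chosen by a fair coin.
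2. Run Lemma 3. To make one flip, repeat such draws until $x$ appears, and return $+1$ if it came from $Q$ and $-1$ otherwise.
3. On acceptance, extend the prefix to $hx$. On rejection, the trial fails.

A trial succeeds when it reaches length $T$. With probability $4\kappa$, the *path audit* runs $k$ independent trials and fails the operator if any trial fails. Otherwise it passes the operator without inspection.

**Theorem 3.** *Let $\beta(Q)=\sum_y\sqrt{P(y)Q(y)}$ and $\xi=(1-2/n)^{T/2}$. The path audit has*
$$F(Q)=4\kappa\big(1-\xi^k\beta(Q)^k\big). \tag{4}$$
*It satisfies (3) and so enforces $\epsilon$. Every certified $Q$ fails with probability at most $4\kappa\epsilon$, and is audited with*
$$O\!\left(\frac{\kappa NT}{\epsilon}\log\frac{2T}{\epsilon}\right)$$
*inspections in expectation. The implied constant is absolute.*

Appendix D proves both statements. Conditional on an audit taking place, (4) is the detection law of [1], with $\epsilon$ replaced by the Bhattacharyya distance $-\ln\beta(Q)$. The cost bound holds in equilibrium. Against an uncertified generator the audit still halts, but its expected length may be infinite.

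### B. The Logarithm Is Necessary

**Theorem 4.** *There is an absolute constant $c>0$ such that, if $\epsilon\le1/200$ and $T\ge(128/(\kappa\epsilon))^4$, then*
$$m^*(N,T)\ge c\,\frac{\kappa T\log T}{\epsilon}.$$
*In this range, $m^*(2,T)=\Theta(\kappa T\log T/\epsilon)$.*

The operator can distort a few positions strongly or many positions slightly. There are about $\log T$ such scales, and Appendix E shows that the auditor must pay for each of them.

**Observation 3.** *With prefix access, the cost of certifying exponentially many responses is nearly linear in their length.*

## VII. Conclusion

Pure unlearning certificates can be enforced by sampling and a bounded fine. We determined the order of the inspection cost for single-symbol responses and for long responses over a fixed alphabet. In the remaining regimes, our bounds differ by a factor $O(\log(2T/\epsilon))$. We have not optimized constants.

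The certificate concerns the audited responses, not the model weights. It also relies on the auditor's commitment, on sample access to the reference, and on the operator's freedom to deploy any generator. Enforcement when the operator is confined to a parametric family remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $d=\mathrm{TV}(Q,Q')$. By (2) and (3), the payoff of $Q'$ exceeds that of $Q$ by at least $Bd/3$. Hence $d\le3\Delta/B$. For every set $A$,
$$Q(A)\le e^\epsilon P(A)+d,\qquad P(A)\le e^\epsilon Q'(A)\le e^\epsilon Q(A)+e^\epsilon d .$$
Best responses are the case $\Delta=0$. ∎

*Proof of Lemma 2.* The summand of $D_g$ at $y$ has slope $g'(Q(y)/P(y))$ in $Q(y)$. If $P(y)=0$, the slope is $0$, which is at least $g'(e^\epsilon)$. We modify $Q$ in two phases.

1. While some $y$ has $Q(y)>e^\epsilon P(y)$, choose $y'$ with $Q(y')<P(y')$. Move mass from $y$ to $y'$ until one of these two inequalities becomes an equality.
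2. While some $y'$ has $Q(y')<e^{-\epsilon}P(y')$, choose $y$ with $Q(y)>P(y)$. Move mass from $y$ to $y'$ until one of these two inequalities becomes an equality.

The partners exist because both laws have total mass one. Each move makes a coordinate ineligible for the rest of its phase, so both phases end. Every coordinate moves toward its value under $P$ and never crosses it. The result $Q'$ is therefore certified, and the total mass moved is $\mathrm{TV}(Q,Q')$. By convexity, each unit moved lowers $D_g$ by at least $\sigma$. ∎

## Appendix B: Proof of Theorem 1

*Failure probability.* Given the target $x$, put $r=Q(x)/P(x)$. Each move of the counter is upward with probability $1/(1+r)$. By the gambler's ruin formula, the counter reaches $K$ before $0$ with probability
$$g(r)=\frac{1}{1+r+\dots+r^{K-1}}.$$
Thus $F=4\kappa D_g$, and $g$ is decreasing.

*Convexity.* For $r>0$ with $r\ne1$, differentiating $g=(1-r)/(1-r^K)$ twice gives
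$$g''(r)=Kr^{K-2}\,\frac{(K-1)(1-r^{K+1})-(K+1)(r-r^K)}{(1-r^K)^3}.$$
With $r=e^{-2a}$, the numerator of the fraction is
$$2e^{-(K+1)a}\big[(K-1)\sinh((K+1)a)-(K+1)\sinh((K-1)a)\big].$$
This has the sign of $a$, because $\sinh(z)/z$ increases on $z>0$. The denominator also has the sign of $a$, so $g$ is convex.

*Slopes.* We have $g(1)=1/K$ and $g'(1)=-\frac12+\frac1{2K}$. Also $g(r)\ge\max\{0,1-r\}$. Comparing derivatives with chords through $r=1$ gives
$$g'(e^\epsilon)\ge-\frac1{K(e^\epsilon-1)},\qquad g'(e^{-\epsilon})\le-1+\frac1{K(1-e^{-\epsilon})}.$$
Both differences defining $\sigma$ are therefore at least
$$\frac12-\frac{\coth(\epsilon/2)}{2K}\ge\frac13 .$$
Since $4\kappa p=4B$, Lemma 2 gives (3).

*Cost.* Let $d$ be the expected number of moves given $x$. For $r\ne1$, Wald's identity gives $Kg(r)-1=d(1-r)/(1+r)$, so
$$\frac d{1+r}=\sum_{i=1}^{K-1}\frac{1-r^i}{1-r^K}\le K-1 .$$
For $r=1$ we have $d=K-1$, and the same bound holds. A move takes $2/(P(x)(1+r))$ inspections on average. Averaging over $x$, the audit costs at most $4\kappa(1+2N(K-1))$. Since $K-1\le6.5/\epsilon$ and $1\le N/(2\epsilon)$, this is at most $54\kappa N/\epsilon$.

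*Certified generators.* Convexity and monotonicity give $g(r)\le1/K+(1-r)_+$. By (1), $F(Q)\le4\kappa(\epsilon/6+\epsilon/2)\le4\kappa\epsilon$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### 1. Two general inequalities

Fix $P$ and an audit under which all best responses to the utilities $BQ(A)$ are certified. Let $Q^0$ minimize $F$. It is a best response to zero utility ($A=\emptyset$), so it is certified. In this appendix and Appendix E, $\mathbb E$ refers to $Q^0$, and we bound the audit's expected length there. We may assume that this length is finite.

Let $Q^A$ be a best response to $BQ(A)$. For any $Q$,
$$F(Q)-\kappa Q(A)\ge F(Q^A)-\kappa Q^A(A)\ge F(Q^0)-\kappa Q^A(A).$$
Consequently,
$$F(Q)-F(Q^0)\ge\kappa\Big(Q(A)-\max_{Q'\text{ certified}}Q'(A)\Big). \tag{5}$$

Next, consider a finite mixture of generators whose next-symbol laws are absolutely continuous with respect to those of $Q^0$. Let $\bar F$ be their average failure probability, and let $\Lambda$ be the average likelihood ratio of the complete transcript. The audit halts almost surely, so $\mathbb E\Lambda=1$. Hence
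$$\bar F-F(Q^0)=\mathbb E[\mathbf 1_{\rm fail}(\Lambda-1)]\le\mathbb E(\Lambda-1)_+=\mathbb E(1-\Lambda)_+ . \tag{6}$$

### 2. The reference and the deviations

Put $\ell=2\epsilon\le1/2$, and take any $0<\zeta\le\ell^4/(100N^2T)$. Under $P$, the symbols are independent. Symbol $x\in\{1,\dots,N-1\}$ has probability $\zeta^x$, and symbol $0$ has the remaining probability.

Fix one of the $T$ all-zero prefixes $h$ and a symbol $x\ge1$. Write $\pi=Q^0(x\mid h)$. Since $Q^0$ is certified and $e^{2\epsilon}<2$,
$$\zeta^x/2\le\pi\le2\zeta^x,\qquad Q^0(0\mid h)\ge\tfrac12,\qquad Q^0(h)\ge1-4T\zeta\ge0.99 .$$

Define $Q^\pm$ by changing only the next-symbol law at $h$. Multiply the probability of $x$ by $1\pm\ell$ and that of $0$ by $1\mp s$, where
$$s=\ell\pi/Q^0(0\mid h)\le2\ell\pi\le\ell .$$

Let $A$ be the set of responses that begin with $hx$. Apply (5) to $(Q^+,A)$ and to $(Q^-,A^c)$, and average:
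$$\begin{aligned}
\frac{F(Q^+)+F(Q^-)}2-F(Q^0)&\ge\kappa\big(\ell Q^0(A)-P(A)\sinh\epsilon\big)\\
&\ge\kappa Q^0(A)(2\epsilon-e^\epsilon\sinh\epsilon)\ \ge\ \kappa\ell\pi/3 .
\end{aligned}\tag{7}$$
The last step uses $e^\epsilon\sinh\epsilon\le1.3\epsilon$ and $Q^0(A)\ge0.99\pi$.

### 3. A pointwise likelihood bound

Let $\tau$ count the inspections of the operator at $h$. Suppose that $a$ of them return $x$ and $b$ return $0$. The mixture of $Q^+$ and $Q^-$ has
$$\Lambda=\tfrac12(1+\ell)^a(1-s)^b+\tfrac12(1-\ell)^a(1+s)^b .$$
If $a=0$, then $\Lambda\ge1$. If $a\ge1$, the AM–GM inequality with weights $(1\pm\ell)/2$ gives
$$\Lambda\ge\Big[(1+\ell)^{\frac{1+\ell}2}(1-\ell)^{\frac{1-\ell}2}\Big]^{a-1}\Big[(1-s)^{\frac{1+\ell}2}(1+s)^{\frac{1-\ell}2}\Big]^b .$$
The first bracket is at least $1$ by convexity of $z\ln z$. The second is at least $e^{-\ell s-s^2}$, because $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Therefore
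$$(1-\Lambda)_+\le\mathbf 1_{a\ge1}\min\{1,\,4\ell^2\pi\tau\}.$$
Combining this with (6) and (7),
$$\frac{\kappa}{24\epsilon}\le\mathbb E\Big[\mathbf 1_{a\ge1}\min\Big\{\tau,\frac1{4\ell^2\pi}\Big\}\Big]. \tag{8}$$

### 4. Adding the costs

Let $I_x=(\zeta^{1/2-x},\zeta^{-1/2-x}]$. These intervals are disjoint.

Wald's identity gives $\Pr(a\ge1)\le\mathbb Ea=\pi\mathbb E\tau$. Runs with $\tau$ below $I_x$ thus contribute at most $2\sqrt\zeta\,\mathbb E\tau$ to (8). By Markov's inequality, runs with $\tau$ above $I_x$ contribute at most $\sqrt\zeta\,\mathbb E\tau/(2\ell^2)$. The two contributions total at most $\sqrt\zeta\,\mathbb E\tau/\ell^2\le\mathbb E\tau/(10N)$. Hence
$$\frac\kappa{24\epsilon}\le\mathbb E[\tau\mathbf 1_{\tau\in I_x}]+\frac{\mathbb E\tau}{10N}.$$

Summing over $x$ gives $1.1\,\mathbb E\tau\ge\kappa(N-1)/(24\epsilon)$. Summing over the $T$ prefixes proves Theorem 2.

If the audit never makes more than $M$ inspections, (8) with $x=1$ gives $\kappa/(24\epsilon)\le2\zeta M^2$. This is false for small enough $\zeta$, which proves Corollary 1. ∎

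## Appendix D: Proofs of Lemma 3 and Theorem 3

We use the ballot theorem: a uniformly ordered sequence of $i$ signs with sum $S$ has no zero partial sum at times $1,\dots,i$ with probability $|S|/i$.

### 1. A coin with heads probability $(1-2/n)(1-\mu^2)$

*Screening.* Let $\gamma=8\ln(12n^3)$. Use the flips to advance two independent walks $S_i,S_i'$ from zero, one step each per round. A walk is *cleared* from the first time $i\ge1$ at which its absolute value is at least $\sqrt{\gamma i}$.

Output heads as soon as an uncleared walk returns to zero. Output tails as soon as both walks are cleared, or after round $n$ if heads has not been output. For the analysis, extend both walks to time $n$.

Let $\mathcal N$ be the event that neither walk returns to zero by time $n$. Let $\mathcal G$ be the event that both walks are at distance less than $\frac12\sqrt{\gamma i}$ from $i\mu$ for all $1\le i\le n$. Hoeffding's inequality gives
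$$\Pr(\mathcal G^c)\le4ne^{-\gamma/8}=\frac1{3n^2}.$$
On $\mathcal G$, clearing at time $i$ implies $|\mu|>\frac12\sqrt{\gamma/i}$, so the cleared walk does not return to zero by time $n$. Therefore
$$\mathcal N\subseteq\{\text{tails}\}\subseteq\mathcal N\cup\mathcal G^c .$$

*Cost of screening.* On $\mathcal G$, round $i+1$ occurs only if neither walk has returned by time $i$ and $i\mu^2<9\gamma/4$. Indeed, if the latter inequality fails, both walks are cleared. By the ballot theorem, the probability of no return by time $i$ is $(\mathbb E|S_i|/i)^2\le\mu^2+1/i$. The expected number of rounds is therefore at most
$$1+n\Pr(\mathcal G^c)+\frac{9\gamma}4+\sum_{i=1}^n\frac1i=O(\log n).$$

*Error of screening.* Let $Z=S_n+S_n'$. Given $Z$, the $2n$ flips are uniformly ordered. So the function
$$\psi(z)=\Pr(\text{tails}\mid Z=z)-n^{-2}\,\mathbb E[S_nS_n'\mid Z=z]$$
can be computed without knowing $\mu$. It satisfies $\mathbb E\psi(Z)=\Pr(\text{tails})-\mu^2$. We claim that $0\le\psi\le2/n$.

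The ballot theorem gives $\Pr(\mathcal N\mid S_n,S_n')=|S_nS_n'|/n^2$, and
$$0\le|S_nS_n'|-S_nS_n'\le\tfrac12(S_n-S_n')^2 .$$
Given $Z$, the product of two distinct flips has mean $\frac{Z^2-2n}{2n(2n-1)}\ge-\frac1{2n-1}$. It follows that $\mathbb E[(S_n-S_n')^2\mid Z]\le4n^2/(2n-1)$.

To bound $\Pr(\{\text{tails}\}\setminus\mathcal N\mid Z=z)$, evaluate it at $\mu=z/(2n)$. There $z$ is a mode of $Z$, so it has probability at least $1/(2n+1)$. Altogether,
$$0\le\psi(z)\le\frac2{2n-1}+\frac{2n+1}{3n^2}\le\frac2n .$$

*Exact correction.* Put $\alpha=2/n$. With probability $1-\alpha$, run the screening. Otherwise make $2n$ flips and output heads with probability $(1-\alpha)\psi(Z)/\alpha$. The overall probability of heads is
$$(1-\alpha)\big(1-\Pr(\text{tails})+\mathbb E\psi(Z)\big)=(1-\alpha)(1-\mu^2)=:\theta .$$
The correction adds four flips to the expected cost.

### 2. Taking the square root

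In round $i=1,2,\dots$, flip the $\theta$-coin. Accept on heads. On tails, reject with probability $1/(2i)$, and otherwise continue.

Round $i+1$ is reached with probability $\binom{2i}{i}4^{-i}(1-\theta)^i$. This tends to zero, so the procedure halts almost surely. For $\theta>0$ these probabilities sum to $\theta^{-1/2}$, which is thus the expected number of rounds. The acceptance probability is $\sqrt\theta$, also when $\theta=0$.

If $|\mu|\le\tanh1$, then $\theta\ge1/4$, and at most two rounds are needed on average. This proves Lemma 3. ∎

### 3. Proof of Theorem 3

*Failure probability.* At prefix $h$, write $a=P(x\mid h)$ and $b=Q(x\mid h)$. Symbol $x$ is selected with probability $(a+b)/2$, and its coin has mean $\mu=(b-a)/(a+b)$. The trial therefore moves to $hx$ with probability
$$\frac{a+b}2\sqrt{(1-2/n)(1-\mu^2)}=\sqrt{(1-2/n)\,ab}.$$
Multiplying along each response and summing, a trial succeeds with probability $\xi\beta(Q)$. This proves (4). Bernoulli's inequality gives $\xi^k\ge1-1/(4k)\ge3/4$.

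*Enforcement.* We find a certified $Q'$ with
$$\beta(Q')^k-\beta(Q)^k\ge\tfrac12\mathrm{TV}(Q,Q').$$
Together with (4), this implies (3).

If $\beta(Q)^k\le1/2$, take $Q'=P$. Otherwise apply Lemma 2 to $g(r)=-\sqrt r$, for which $D_g=-\beta$ and $\sigma=\frac12(1-e^{-\epsilon/2})\ge\epsilon/6$. Then
$$\beta(Q')^k-\beta(Q)^k\ge k\beta(Q)^{k-1}\sigma\,\mathrm{TV}(Q,Q')\ge\tfrac12\mathrm{TV}(Q,Q').$$

*Certified generators.* If $Q$ is certified, then
$$\beta(Q)\ge1/\cosh(\epsilon/2)\ge1-\epsilon^2/8 .$$
Since $6/\epsilon\le k\le7/\epsilon$, we get $F(Q)\le4\kappa(1/(4k)+k\epsilon^2/8)\le4\kappa\epsilon$.

At every prefix that a trial reaches, each selectable symbol has $b/a\in[e^{-2\epsilon},e^{2\epsilon}]$, so $|\mu|\le\tanh1$. One flip costs $2/(a+b)$ inspections on average, which cancels the selection probability $(a+b)/2$. Each position thus costs $O(N\log n)$, and the whole audit costs $O(\kappa kTN\log n)$. ∎

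## Appendix E: Proof of Theorem 4

Let $P$ be uniform on $\{0,1\}^T$, and take $Q^0$ as in Appendix C. If the operator returns symbol $x$ at a binary prefix $h$, define its *score* as $D=x-Q^0(1\mid h)$. At other prefixes, set $D=0$.

Under $Q^0$, a score has conditional mean zero and lies in an interval of length one. At a binary prefix, its conditional variance lies in $[1/5,1/4]$, because $Q^0$ is certified.

For a set $S$ of positions and $0<\ell\le1/2$, let $Q_S$ multiply the next-symbol probabilities at the positions in $S$ by $1+\ell D$.

### 1. Size of a deviation

We claim that if $s=|S|\ge1$ and $s\ell^2\le1$, then
$$\mathrm{TV}(Q_S,Q^0)\ge\ell\sqrt s/50 . \tag{9}$$

For one response with scores $D_t$, put $L=\prod_{t\in S}(1+\ell D_t)$ and $G=\sum_{t\in S}D_t$. The variance bounds give
$$\mathbb E[(L-1)G]=\mathbb E_{Q_S}G\ge s\ell/5,\qquad \|L-1\|_2^2\le(1+\ell^2/4)^s-1\le s\ell^2 .$$
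Hoeffding's lemma gives $\mathbb E\cosh(\lambda G)\le e^{\lambda^2s/8}$. Taking $\lambda^2=16/s$ yields $\mathbb EG^4\le24e^2s^2/256\le s^2$. By Hölder's inequality,
$$(s\ell/5)^2\le\|L-1\|_1\,\|L-1\|_2\,\|G\|_4^2\le\|L-1\|_1\,\ell s^{3/2}.$$
This proves (9).

Any two certified laws are within total variation distance $\epsilon$, by (1). So (5) also gives
$$F(Q_S)-F(Q^0)\ge\kappa\big(\mathrm{TV}(Q_S,Q^0)-\epsilon\big). \tag{10}$$

### 2. The cost of one scale

Put $\nu_j=2\cdot10^4\epsilon^24^j$. Call an integer $j$ *admissible* if
$$8\le\nu_j\le\kappa\epsilon\sqrt T/4 .$$
Since $\nu_0\le1/2$, every admissible $j$ is positive. The number of admissible integers is at least $\log_4(\kappa\epsilon\sqrt T/128)\ge\frac14\log_4T$.

Fix an admissible $j$. Set $\ell=2^{-j}$, and include each position in $S$ independently with probability $\rho=\nu_j/T$. Note that $\rho\le1/2$ and $2\rho^2T\le1$.

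By Chebyshev's inequality, $|S|\in[\nu_j/2,3\nu_j/2]$ with probability at least $1/2$. In that case $10^4\epsilon^2\le|S|\ell^2\le1$, and (9) and (10) give $F(Q_S)-F(Q^0)\ge\kappa\epsilon$. For all other $S$ the difference is nonnegative, since $Q^0$ minimizes $F$.

Let $\tau_t$ count the inspections of the operator at position $t$, and let $L_t$ be the product of $1+\ell D$ over them. By (6),
$$\kappa\epsilon/2\le\mathbb E(1-\Lambda)_+,\qquad\Lambda=\prod_t(1-\rho+\rho L_t). \tag{11}$$

Define $\tilde L_t$ and $\tilde\Lambda$ in the same way, using only the first $4^j$ inspections at each position. Optional stopping gives $\mathbb E\tilde\Lambda=1$.

For fixed $S$ and $S'$, consider the running product $\prod_{t\in S}\tilde L_t\prod_{t\in S'}\tilde L_t$. Each counted inspection in $S\cap S'$ multiplies it by a factor of conditional mean at most $1+\ell^2$. Every other inspection contributes a factor of conditional mean one. There are at most $4^j|S\cap S'|$ inspections of the first kind, so the final product has mean at most $e^{|S\cap S'|}$. Averaging over independent $S$ and $S'$,
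$$\mathbb E\tilde\Lambda^2\le(1+(e-1)\rho^2)^T\le1+4\rho^2T .$$
Hence $\mathbb E(1-\tilde\Lambda)_+=\frac12\mathbb E|1-\tilde\Lambda|\le\rho\sqrt T\le\kappa\epsilon/4$.

The factors of $\Lambda$ and $\tilde\Lambda$ agree unless $\tau_t>4^j$. So $\Lambda\ge R\tilde\Lambda$, where
$$R=\prod_{t:\tau_t>4^j}\frac{1-\rho}{1-\rho+\rho\tilde L_t}\in[0,1],\qquad 1-R\le2\rho\sum_t\tilde L_t\mathbf 1_{\tau_t>4^j}.$$
It follows that $(1-\Lambda)_+\le(1-\tilde\Lambda)_++(1-R)$.

Let $W_{t,i}$ be the sum of the first $\min\{i,\tau_t\}$ scores at position $t$. For every integer $j\ge0$, define
$$a_{t,j}=\mathbb E\big[\exp(2^{-j}W_{t,4^j})\,\mathbf 1_{\tau_t>4^j}\big].$$
Since $1+z\le e^z$, (11) now gives $\kappa\epsilon/4\le2\rho\sum_ta_{t,j}$. Equivalently, for every admissible $j$,
$$\sum_t4^ja_{t,j}\ge\frac{\kappa T}{1.6\cdot10^5\,\epsilon}. \tag{12}$$

### 3. Adding the scales

We show that for every position $t$,
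$$\sum_{j\ge0}4^ja_{t,j}\le38\,\mathbb E\tau_t . \tag{13}$$
Drop $t$ from the notation, and let $b_j=\Pr(\tau>4^j)$.

On $\{\tau>4^j\}$, condition on the history at the moment when inspection $4^j+1$ at this position is requested. At most $4^{j+1}$ further scores enter $W_{4^{j+1}}$. Hoeffding's lemma with optional stopping, followed by the Cauchy–Schwarz inequality, gives
$$a_{j+1}\le e^{1/8}\,\mathbb E\big[\exp(2^{-j-1}W_{4^j})\mathbf 1_{\tau>4^j}\big]\le e^{1/8}\sqrt{a_jb_j}.$$
By the AM–GM inequality,
$$4^{j+1}a_{j+1}\le\tfrac12\,4^ja_j+11\cdot4^jb_j .$$
Also $a_0\le3b_0$, and each $a_j$ is finite. Summing up to any finite index and rearranging, then letting that index grow, gives
$$\sum_j4^ja_j\le28\sum_j4^jb_j\le28\cdot\tfrac43\,\mathbb E\tau .$$
This proves (13).

Finally, sum (12) over the admissible $j$ and apply (13):
$$38\sum_t\mathbb E\tau_t\ge\frac{\log_4T}4\cdot\frac{\kappa T}{1.6\cdot10^5\,\epsilon}.$$
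This is the claimed lower bound. Since $T\ge1/\epsilon$ in the stated range, Theorem 3 gives the matching upper bound for $N=2$. ∎
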